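\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}^{\dag}}
\newcommand{\tS}{\tilde{\Sigma}}

\begin{document}

\title{A Short Proof of the Point-Based Error Bound for Reachability of Partially Observable Stochastic Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Point-based value iteration estimates the safety probability of a partially observable stochastic hybrid system by updating the value function at sampled information states only. Lesser and Oishi bounded the error after $t$ exact backups by $t\delta$, where $\delta$ is the $L^1$ covering radius of the samples in a set of information states closed under the filter update. We prove this bound by one induction, whose step is a four-line calculation. The idea is to compare the exact and approximate value functions at two different information states, so that no structural property of the exact value function is needed. As in the original, the kernels are assumed to have densities; actions and observations may be discrete or continuous. Convexity of the value function, and piecewise linearity for finite action and observation sets, follow from the case $\delta=0$. An example shows that the factor $t$ cannot be lowered for backups that keep one function per sample.
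\end{abstract}

\section{Introduction}

A central question in safety verification is how likely a stochastic hybrid system is to stay in a safe set under the best available controller \cite{Abate}. When the controller sees only noisy measurements, the answer is given by a dynamic program whose state is an unnormalized density \cite{LO-DP}. This program is infinite dimensional and must be approximated, so a bound on the approximation error is needed.

For partially observable Markov decision processes (POMDPs), a standard approximation is point-based value iteration (PBVI) \cite{Pineau}. It grew out of Sondik's representation of the value function as a maximum of linear functionals \cite{Sondik}, called $\alpha$-functions in the continuous state setting \cite{Porta}. Lesser and Oishi \cite{LO} adapted PBVI to partially observable discrete time stochastic hybrid systems (PODTSHS). Their Theorem~1 states that $t$ backups lose at most $t\delta$ when every possible information state is within $L^1$ distance $\delta$ of the samples.

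Their proof follows that of Pineau, Gordon, and Thrun \cite[Lemma~1 and Theorem~3.1]{Pineau}, which is the simplest earlier proof known to us and also underlies the weighted bounds of \cite{Smith}. It has three stages. The exact backup is represented by $\alpha$-functions at every information state, sampled or not. The $\alpha$-function that the algorithm missed at its worst point is then compared with one that it kept, which bounds the error of one backup. Finally, these errors are accumulated using nonexpansiveness of the Bellman operator. For finite POMDPs the first stage is classical and the argument is already short. For hybrid systems the first stage is the longest \cite[Lemma~2]{LO}, and requires choosing a maximizer for each observation inside an integral.

This paper makes two contributions. First, we replace the three stages by a single induction on the inequality
\[
V_t(f)\le W_t(\sigma)+\int (f-\sigma)^+ + t\delta ,
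\]
where $V_t$ and $W_t$ are the exact and point-based values with $t$ steps remaining, $\sigma$ is an information state, and $f$ is any nonnegative integrable function. Because the two arguments are separate, $\sigma$ can be moved to a sample while $f$ stays where it is. We therefore never need to know how $V_t$ varies, and use nothing about it beyond its defining recursion. Second, we show that the $\alpha$-function representation is a consequence of the error bound, which reverses the order of deduction in \cite{LO}.

The ingredients have precedents. Comparing two solutions at separate points is the doubling of variables familiar from Kru\v{z}kov \cite{Kruzkov}, and the estimate on positive parts is the elementary one behind the Crandall--Tartar lemma \cite{CT}. Lipschitz continuity of POMDP value functions is well known. It is combined with covers of the belief space in \cite{Hsu}, established without convexity in \cite{Fehr}, and stated in total variation in \cite[Theorem~2]{Yan}. Our induction absorbs such an estimate into the error bound, so that it need not be proved separately. The bound itself is due to \cite{Pineau} and \cite{LO}.

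Section~\ref{background} defines the model and the algorithm. Section~\ref{main} proves the bound and draws its consequences. Section~\ref{example} gives the example, and Section~\ref{conc} concludes.

\section{Background}\label{background}

\subsection{Reachability for PODTSHS}

\begin{definition}\label{model}(PODTSHS). A PODTSHS consists of
\begin{enumerate}
\item a state space $\mathcal{S}=\mathcal{X}\times\mathcal{Q}$, with $\mathcal{X}\subseteq\mathbb{R}^n$ Borel and $\mathcal{Q}$ finite;
\item a nonempty set $\mathcal{U}$ of actions;
\item an observation space $\mathcal{Y}=\mathcal{Y}^x\times\mathcal{Y}^q$, with $\mathcal{Y}^x$ countable or Euclidean and $\mathcal{Y}^q$ finite;
\item for each $u\in\mathcal{U}$, jointly Borel probability densities $\tau(s'\mid s,u)$ for the next state and $\psi(y\mid s',u)$ for its observation.
\end{enumerate}
\end{definition}

Integrals use Lebesgue measure on continuous components and counting measure on discrete ones. We write $\langle\alpha,g\rangle=\int_{\mathcal{S}}\alpha(s)g(s)\,ds$, and $L^1_+$ for the nonnegative elements of $L^1=L^1(\mathcal{S})$.

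\begin{prob}\label{problem}
Given an initial density $\rho$, a Borel set $K\subseteq\mathcal{S}$, and a horizon $T$, find the supremum of $\mathbb{P}[s_0,\dots,s_T\in K]$ over policies that choose each action from the observations received so far.
\end{prob}

\subsection{Optimal Control through the Sufficient Statistic}

Fix a positive probability density $p$ on $\mathcal{Y}$, and let $\E$ denote expectation over $y\sim p$. In \cite{LO}, $p$ is uniform on discrete components and is the noise density on continuous ones. The sufficient statistic, or information state, is updated by the linear map
\begin{equation}\label{Phi}
\Phi_{y,u}[\sigma](s')=\frac{\psi(y\mid s',u)}{p(y)}\int_K\tau(s'\mid s,u)\,\sigma(s)\,ds .
\end{equation}
By Tonelli's theorem, $\Phi_{y,u}[\sigma]\in L^1$ for almost every $y$ when $\sigma\in L^1$. Null sets of observations are ignored throughout. The value functions on $L^1_+$ are defined by
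\begin{equation}\label{DP}
V_0(\sigma)=\langle{\bf 1}_K,\sigma\rangle,\qquad V_t=H[V_{t-1}],\qquad
H[F](\sigma)=\sup_{u\in\mathcal{U}}\E\big[F(\Phi_{y,u}[\sigma])\big].
\end{equation}
The integrand is measurable whenever $F$ is continuous, because $y\mapsto\Phi_{y,u}[\sigma]$ is a Borel map into the separable space $L^1$. For other $F$ we read $\E$ as outer expectation, and use only its monotonicity. Corollary~\ref{rep} will show that each $V_t$ is in fact continuous.

For the systems considered in \cite{LO-DP}, Theorems~7 and~8 of that paper identify $V_T(\rho)$ as the answer to Problem~\ref{problem}. This motivates \eqref{DP} but is not used below.

\subsection{Point-Based Value Iteration}

PBVI stores a set $\tilde{\Gamma}_t$ of functions on $\mathcal{S}$, beginning with $\tilde{\Gamma}_0=\{{\bf 1}_K\}$, and estimates $V_t$ by
\[
W_t(\sigma)=\sup_{\alpha\in\tilde{\Gamma}_t}\langle\alpha,\sigma\rangle .
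\]
An \emph{extension} of $\tilde{\Gamma}_{t-1}$ is a function
\begin{equation}\label{ext}
\alpha(s)={\bf 1}_K(s)\int_{\mathcal{S}}\int_{\mathcal{Y}}a_y(s')\,\psi(y\mid s',u)\,\tau(s'\mid s,u)\,dy\,ds',
\end{equation}
where $u\in\mathcal{U}$, each $a_y$ belongs to $\tilde{\Gamma}_{t-1}$, and $a_y(s')$ is Borel in $(y,s')$. By Fubini's theorem,
\begin{equation}\label{pair}
\langle\alpha,\sigma\rangle=\E\big[\langle a_y,\Phi_{y,u}[\sigma]\rangle\big]\le H[W_{t-1}](\sigma),\qquad \sigma\in L^1_+ .
\end{equation}
The \emph{backup} at a sample $b$ chooses each $a_y$ to maximize $\langle a_y,\Phi_{y,u}[b]\rangle$ and then maximizes over $u$, which makes \eqref{pair} an equality at $b$. This is the only feature of the backup that we need.

\begin{definition}\label{pbvi}(PBVI). A point-based iteration on a nonempty sample set $\tS\subseteq L^1_+$ is a sequence in which each $\tilde{\Gamma}_t$, $t\ge1$, is a nonempty set of extensions of $\tilde{\Gamma}_{t-1}$ and
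\begin{equation}\label{exact}
W_t(b)=H[W_{t-1}](b)\qquad\text{for all } b\in\tS .
\end{equation}
\end{definition}

This includes the algorithm analyzed in \cite{LO}, whether one keeps a function for every sample and action or only the best function for each sample. For a set $\Sigma\supseteq\tS$ of information states, put
\begin{equation}\label{delta}
d(\sigma)=\inf_{b\in\tS}\|\sigma-b\|_1,\qquad \delta=\sup_{\sigma\in\Sigma}d(\sigma).
\end{equation}
We take $\delta<\infty$ in bounds that involve it, since they are otherwise vacuous.

Three points relate this notation to Theorem~1 of \cite{LO}. First, our $t$ counts backups, as it does in the proof given there, so $V_t$ and $W_t$ are the functions denoted there by $V^*_{T-t}$ and $V^{\tS}_{T-t}$. Second, the formula for $\delta$ printed in \cite{LO} interchanges $\Sigma$ and $\tS$, which would make it zero. The quantity used in its proofs, and in \cite{Pineau}, is \eqref{delta}. Third, $\Sigma$ is there the set of all possible information states. We assume only that it is closed under the update, as the use of nonexpansiveness over $\Sigma$ in \cite{LO} also presupposes. The variant with normalized densities is covered by Corollary~\ref{variants}.

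\section{Point-Based Error for Hybrid Dynamics and Multiplicative Cost}\label{main}

\subsection{Bounding the Error}

For $g\in L^1$, let $m(g)=\int g^+$ be the mass of its positive part $g^+=\max(g,0)$. Then
\begin{equation}\label{mass}
m(g+h)\le m(g)+m(h),\qquad m(g)+m(-g)=\|g\|_1 .
\end{equation}

\begin{lem}\label{basic}
For all $g\in L^1$, $u\in\mathcal{U}$, $f,\sigma\in L^1_+$, and $t\ge0$,
\begin{align}
\E\big[m(\Phi_{y,u}[g])\big]&\le m(g),\label{A}\\
W_t(f)&\le W_t(\sigma)+m(f-\sigma).\label{B}
\end{align}
In particular, $W_t$ is continuous.
\end{lem}
\begin{IEEEproof}
The kernel in \eqref{Phi} is nonnegative, so $(\Phi_{y,u}[g])^+\le\Phi_{y,u}[g^+]$. As $\psi$ and $\tau$ integrate to one, the expected mass of the right side is $\int_K g^+\le m(g)$. This is \eqref{A}.

The averaging in \eqref{ext} keeps values in $[0,1]$, so every stored $\alpha$ satisfies $\langle\alpha,f\rangle\le\langle\alpha,\sigma\rangle+m(f-\sigma)$. Taking the supremum gives \eqref{B}.
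\end{IEEEproof}

\begin{thm}\label{bound}
Let $\tS\subseteq\Sigma\subseteq L^1_+$, with $\Sigma$ closed under the updates $\Phi_{y,u}$. Every point-based iteration on $\tS$ satisfies
\[
0\le V_t(\sigma)-W_t(\sigma)\le t\delta\qquad\text{for all }\sigma\in\Sigma,\ t\ge0 .
\]
\end{thm}
\begin{IEEEproof}
Since $W_0=V_0$, $W_t\le H[W_{t-1}]$ by \eqref{pair}, and $H$ is monotone, we have $W_t\le V_t$ on $L^1_+$. The upper bound is the case $f=\sigma$ of
\begin{equation}\label{claim}
V_t(f)\le W_t(\sigma)+m(f-\sigma)+t\delta\qquad\text{for all } f\in L^1_+,\ \sigma\in\Sigma .
\end{equation}
For $t=0$ this is \eqref{B}. If it holds for $t-1$, then for every $b\in\tS$,
\begin{align}
V_t(f)&=\sup_{u}\E\big[V_{t-1}(\Phi_{y,u}[f])\big]\notag\\
&\le\sup_{u}\E\big[W_{t-1}(\Phi_{y,u}[b])+m(\Phi_{y,u}[f-b])\big]+(t-1)\delta\label{one}\\
&\le W_t(b)+m(f-b)+(t-1)\delta\label{two}\\
&\le W_t(\sigma)+m(f-\sigma)+\underbrace{m(b-\sigma)+m(\sigma-b)}_{=\,\|\sigma-b\|_1}+(t-1)\delta .\label{three}
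\end{align}
In \eqref{one} the induction hypothesis is applied to $\Phi_{y,u}[f]$ and $\Phi_{y,u}[b]\in\Sigma$. Line \eqref{two} uses \eqref{exact} and \eqref{A}, and line \eqref{three} uses \eqref{B} and \eqref{mass}. Taking the infimum over $b$ gives \eqref{claim}.
\end{IEEEproof}

This completes the proof of Theorem~1 of \cite{LO}. The remainder of the paper is not needed for it.

\subsection{Properties of the Value Function}

Lemmas~1 and~2 of \cite{LO} now follow by sampling densely.

\begin{cor}\label{rep}
For each $t$ there is a countable set $\Gamma_t$ of Borel functions $\mathcal{S}\to[0,1]$ such that $V_t(\sigma)=\sup_{\alpha\in\Gamma_t}\langle\alpha,\sigma\rangle$ on $L^1_+$. Hence $V_t$ is convex and continuous. If $\mathcal{U}$ and $\mathcal{Y}$ are finite, $\Gamma_t$ can be taken finite, and $V_t$ is piecewise-linear.
\end{cor}
\begin{IEEEproof}
Take $\Sigma=L^1_+$ and let $\tS$ be a countable dense subset. Then $\delta=0$, so Theorem~\ref{bound} gives $V_t=W_t$ for any point-based iteration. It remains to exhibit one with sets of the stated size. If $\mathcal{U}$ and $\mathcal{Y}$ are finite, keep all of the finitely many extensions at each step.

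In general, suppose $\tilde{\Gamma}_{t-1}=\{a^1,a^2,\dots\}$. Given $b$, $u$, and $k$, let $a_y$ be the first of $a^1,\dots,a^k$ to maximize $\langle a^i,\Phi_{y,u}[b]\rangle$ over $i\le k$. This choice is Borel. By monotone convergence, the value at $b$ of the resulting extension tends to $\E[W_{t-1}(\Phi_{y,u}[b])]$ as $k\to\infty$. Keep these extensions for all $b$ and $k$, with $u$ running through a sequence that approaches the supremum in $H[W_{t-1}](b)$. They form a countable set satisfying \eqref{exact}.
\end{IEEEproof}

\subsection{Variants of the Bound}

The induction hypothesis was applied only with a successor of a sample as its second argument. This gives a bound that makes no reference to $\Sigma$, and also accommodates normalization.

\begin{cor}\label{variants}
Consider any point-based iteration on $\tS$.
\begin{enumerate}
\item If $\eta=\sup_{b\in\tS,\,u\in\mathcal{U}}\E[d(\Phi_{y,u}[b])]$ is finite, then for all $\sigma\in L^1_+$ and $t\ge1$,
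\[
0\le V_t(\sigma)-W_t(\sigma)\le d(\sigma)+(t-1)\eta .
\]
\item The conclusion of Theorem~\ref{bound} also holds if $\Sigma\supseteq\tS$ consists of probability densities and each $\Phi_{y,u}[b]$, $b\in\tS$, is a nonnegative multiple of an element of $\Sigma$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The proof that $W_t\le V_t$ did not involve $\Sigma$. For the upper bounds, replace $t\delta$ in \eqref{claim} by a continuous function $r_t(\sigma)$, with $r_0=0$. Lines \eqref{one}--\eqref{three} then give
\begin{equation}\label{general}
V_t(f)\le W_t(\sigma)+m(f-\sigma)+d(\sigma)+\sup_{b,u}\E\big[r_{t-1}(\Phi_{y,u}[b])\big].
\end{equation}
For 1), run the induction over $\sigma\in L^1_+$ with $r_t=d+(t-1)\eta$ for $t\ge1$. The last term of \eqref{general} is $(t-1)\eta$, as required.

For 2), run it over nonnegative multiples of elements of $\Sigma$, with $r_t(\sigma)=t\delta\|\sigma\|_1$. By \eqref{A}, the last term of \eqref{general} is at most $(t-1)\delta$, which proves the step for $\sigma\in\Sigma$. It extends to $c\sigma$ for $c>0$ because $V_t$, $W_t$, and $m$ are positively homogeneous, and to $c=0$ by letting $c\to0$ with $f$ fixed.
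\end{IEEEproof}

Under the hypotheses of Theorem~\ref{bound} we have $\eta\le\delta$, so the first bound is at least as strong as the theorem. Moreover, \eqref{A} gives $\eta\le2\sup_{b\in\tS}\|b\|_1$. Thus $\eta$ is finite for every finite sample set, even when the unnormalized information states are unbounded and $\delta$ is infinite.

\section{Example}\label{example}

We show that the factor $t$ in Theorem~\ref{bound} cannot be lowered. Let $\mathcal{X}=[0,1]$, $\mathcal{Q}=\{0,1,2,3\}$, $K=\mathcal{X}\times\{0,1,2\}$, and $\mathcal{U}=\{1,2\}$. There is a single observation, which we omit from the notation. The continuous state is redrawn uniformly at each step, so we can work with densities that are constant in $x$, written as vectors indexed by the mode. For $0<\theta<1$, put
\[
\rho=(1-\theta,\ \theta,\ 0,\ 0),\qquad \beta=(1-\theta,\ \tfrac{\theta}{2},\ \tfrac{\theta}{2},\ 0),\qquad e=(0,0,0,1).
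\]
Mode $3$ is absorbing. Action $1$ sends mode $2$ to mode $3$, and action $2$ sends mode $1$ to mode $3$. In all other cases the next mode is drawn from $\rho$. Hence
\[
\Phi_1[\rho]=\rho,\quad \Phi_2[\rho]=(1-\theta)\rho+\theta e,\quad
\Phi_u[\beta]=(1-\tfrac{\theta}{2})\rho+\tfrac{\theta}{2}e,\quad \Phi_u[e]=0 .
\]
Take
\[
\tS=\{c\beta+c'e: c,c'\in[0,1]\},\qquad \Sigma=\tS\cup\{c\rho+c'e: c,c'\in[0,1]\}.
\]
Then $\Sigma$ is closed under both updates, and $\delta\le\|\rho-\beta\|_1=\theta$.

The two actions lead to the same successor from every sample. A backup that keeps one function per sample may therefore always choose action $2$, which gives $W_t(\rho)=(1-\theta)^t$. Repeating action $1$ gives $V_t(\rho)=1$. For each fixed $t\ge1$,
\[
\frac{V_t(\rho)-W_t(\rho)}{\delta}\ge\frac{1-(1-\theta)^t}{\theta}\longrightarrow t\qquad\text{as }\theta\to0 .
\]
The same limit is obtained with finitely many samples. Indeed, $\tS$ is compact, so it has a finite subset with $\delta\le\theta+\theta^2$, and that subset admits the same iteration.

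\section{Conclusion}\label{conc}

The point-based error bound for PODTSHS follows from one induction once the exact and approximate value functions are allowed separate arguments. The proof uses three facts: the update does not increase positive mass on average, the stored functions take values in $[0,1]$, and the backup is exact at the samples. Like the original theorem, it concerns sampling error only. The further error caused by the Gaussian mixture approximations of \cite{LO} is a separate question, studied in \cite{LO-approx}.

\end{document}
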